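# Super-Resolution by White Random Convolution: S + S³/n Equal-Interval Samples, up to Logarithms

Claude

*Autonomous unpublished manuscript*

*Abstract*—A scene of $S$ point targets on a circle, with no grid and no minimum separation, is convolved with a Gaussian or Bernoulli white waveform limited to an odd number $n$ of frequencies. The output is sampled at $m$ equally spaced locations, where $m$ is a proper divisor of $n$. We prove that, with high probability and up to powers of $\log n$, a number $m\sim S+S^3/n$ of samples is sufficient and necessary for stable recovery of all such scenes. Above this threshold, a sequence of convex programs returns all but $O(n^{1/3}\log^3n)$ of the $n$ Fourier coefficients with error proportional to the noise, and plain $\ell_1$-minimization suffices for nonnegative scenes. Below it, every method amplifies some noise by more than any power of $n$. The cubic term comes from the band edge and is absent for scenes on the Nyquist grid. With two independent Gaussian waveforms it disappears, and $S\,\mathrm{polylog}(n)$ samples suffice.

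## I. INTRODUCTION

POINT TARGETS do not sit on a grid, and several of them may share one resolution cell. The theory of compressive sensing by random convolution usually assumes that the signal is sparse in an orthobasis of its Nyquist samples. Under this assumption Xiang, Li and Li [1] studied a particularly simple system: a white waveform followed by a sampler with fixed locations, such as a slow converter with a regular clock. Their paper ends with a question. Can the same system super-resolve a sparse signal whose bandwidth exceeds that of the waveform, perhaps with the help of prior information?

We answer this question for one-dimensional point scenes and equal-interval sampling. Once there are enough samples, subsampling costs essentially no resolution, however the targets are clustered. The number required differs from the one suggested by the discrete theory. It is nearly linear in $S$ up to $S\approx\sqrt n$, and cubic after that.

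### 1.1 Band-limited white random convolution

Let $n=2W+1\ge3$, $K=\{-W,\dots,W\}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The entries of $\boldsymbol h=(h_0,\dots,h_{n-1})$ are independent, and are either all standard Gaussian or all symmetric Bernoulli. Put

$$g_k=\frac1{\sqrt n}\sum_{l=0}^{n-1}h_le^{-2\pi ilk/n},\qquad h(t)=\frac1{\sqrt n}\sum_{k\in K}g_ke^{ikt}.$$

Thus $h(t)$ is the real band-limited waveform with Nyquist samples $h(2\pi l/n)=h_l$. Throughout the paper, $n$ is odd and $m$ divides $n$.

### 1.2 Continuous scenes

A scene is a complex measure $x$ on $\mathbb T$, with Fourier coefficients $\hat x(k)=\int e^{-ikt}dx(t)$. It is *$S$-sparse* if it is supported on at most $S$ points, where $S\ge1$. The data are

$$y=\Phi x+e,\qquad \Phi x=\frac1{\sqrt m}\Big((h*x)(2\pi l/m)\Big)_{l=0}^{m-1},\qquad \|e\|\le\eta. \tag{1.1}$$

Here $\|\cdot\|$ is the Euclidean norm, and the noise may be adversarial.

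Without separation, individual positions and amplitudes are ill-conditioned even at the Nyquist rate. We therefore measure the error in what a Nyquist-rate system would observe:

$$\|x\|_{(B)}=\Big(\frac1n\sum_{|k|\le B}|\hat x(k)|^2\Big)^{1/2}.$$

For a scene on the Nyquist grid, $\|x\|_{(W)}$ is the Euclidean norm of the amplitudes. The continuous form of $\ell_1$-minimization uses the total variation norm of a measure:

$$x^\sharp\in\arg\min_{\nu}\|\nu\|_{TV}\quad\text{s.t.}\quad\|\Phi\nu-y\|\le\eta. \tag{1.2}$$

### 1.3 Main results

The letters $C$ and $c$ denote positive numerical constants. Put $\delta_n=3/n$ for the Gaussian ensemble and $\delta_n=Cn^{-1/6}\log^3n$ for the Bernoulli ensemble.

The error bounds omit $R$ frequencies at each end of the band, where $R=O(\log n+S^2n^{-1}\log^9n)$ is defined in (3.3). Under the hypotheses of the recovery theorems $R\le m/8$. Under (1.3), moreover, $R=O(n^{1/3}\log^3n)$.

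For arbitrary amplitudes,

**Theorem 1.1**: *Suppose that*

$$m\ge C\Big(S\log^4n+\frac{S^3}{n}\log^9n\Big). \tag{1.3}$$

*There is an iterative algorithm, with input $(y,h,S,\eta)$, for which the following holds with probability at least $1-\delta_n$. For every $S$-sparse $x$ and all data (1.1), its output $u$ after $T$ iterations satisfies*

$$\Big(\frac1n\sum_{|k|\le W-R}|u_k-\hat x(k)|^2\Big)^{1/2}\le4\eta+2^{2-T}\|y\|.$$

*Each iteration solves $O(\log^2n)$ semidefinite feasibility problems of size polynomial in $n$. If $\eta=0$, the limit of the outputs determines $x$.*

For nonnegative amplitudes,

**Theorem 1.2**: *Suppose that (1.3) holds. With probability at least $1-\delta_n$, the following is true for every $x=x_0+x_1$ with $x_0$ nonnegative and $S$-sparse, and for all data (1.1). Every solution of (1.2) satisfies*

$$\|x^\sharp-x\|_{(W-R)}\le8\eta+\frac{2\|x_1\|_{TV}}{\sqrt S}.$$

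*If $\eta=0$ and $x_1=0$, then $x^\sharp=x$.*

The cubic term cannot be avoided.

**Theorem 1.3**: *Suppose that $n\ge C$, $m<n$ and $S\ge C(mn)^{1/3}\log n$. With probability at least $1-\delta_n$ there are nonnegative $S$-sparse scenes $x_+,x_-$, supported on the grid four times finer than the Nyquist grid, such that*

$$\|x_+-x_-\|_{(n/4)}=1,\qquad\|\Phi x_+-\Phi x_-\|\le\exp\Big(-\frac{cS}{(mn)^{1/3}}\Big).$$

*If $n\ge C$, $m<n$ and $S>m$, such scenes always exist with $\Phi x_+=\Phi x_-$.*

At this tiny noise level the two scenes can produce the same data, so any method errs by at least $1/2$ on one of them. Consequently, for $m<n$, even an error bound $n^{O(1)}\eta$ on half the band, for all nonnegative $S$-sparse scenes, requires

$$m\ge c\Big(S+\frac{S^3}{n\log^3n}\Big),$$

with $c$ depending on the exponent. This matches (1.3) up to logarithms.

A second waveform removes the obstruction.

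**Theorem 1.4**: *Let $\Phi x$ consist of the $2m$ values (1.1) obtained from two independent Gaussian waveforms. Then Theorems 1.1 and 1.2 hold with (1.3) replaced by*

$$m\ge C\Big(S\log^4n+\frac{S^2}{n}\log^9n\Big). \tag{1.4}$$

*In particular, $m\ge2CS\log^9n$ suffices.*

### 1.4 Related works

Random filters were proposed by Tropp et al. [2], and Romberg [3] analyzed convolution with random subsampling. For fixed locations and scenes on the Nyquist grid, Krahmer, Mendelson and Rauhut [4] proved uniform stable recovery from $O(S\log^2S\log^2n)$ samples. Their concentration inequality is our main probabilistic tool. Theorem 1.3 shows that their nearly linear count does not survive a fourfold refinement of the grid, even when the error is measured only inside the band.

Off the grid, the standard guarantees for (1.2) require separated targets, both for full data [5] and for compressive data [6], [7], [8]. For nonnegative scenes, separation can be dropped when the measurement functions have a Chebyshev-system structure [9], [10]. Hankel matrix methods replace separation by an incoherence condition [11], or dispense with it by using $O(S\log^2n)$ dense Gaussian measurements [12]. A fast algorithm for Gaussian measurements, with a count depending on a condition number, is given in [13]. We know of no earlier separation-free guarantee for a random convolution sampled at fixed locations, and of no earlier appearance of the threshold $S+S^3/n$.

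Our recovery proofs use filters that annihilate the scene. The ideas of fitting such a filter by convex programming, and of obtaining $\ell_1$ bounds from products, come from the denoising work of Juditsky, Nemirovski and their coauthors [14], [15]. The polynomial $\chi$ in Lemma 3.1 is taken from Ostrovskii [16], who treats symmetric and one-sided filters. We need the range between these two cases, where the behavior is of Chebyshev type. Zhang [17] found similar behavior for extrapolation beyond the band. In Section 3.4 we multiply a Chebyshev polynomial by an interpolation factor, a device known from [18].

## II. APPLICATIONS

### 2.1 Noise radar

In an idealized range profile, $x$ is the complex reflectivity, $n$ is the time-bandwidth product and $L=n/m$ is the decimation factor of the receiver. Theorem 1.1 turns the slow samples into Nyquist-rate Fourier data on almost the whole band, with comparable noise. Any estimate for full data under bounded noise, such as those for clustered targets in [19], can then be applied.

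With one pulse and $L>1$, the number of targets that can be handled uniformly is

$$S\approx\min\big(n/L,\ n^{2/3}/L^{1/3}\big),$$

up to logarithms. So decimation by three already limits $S$ to about $n^{2/3}$. Two independent Gaussian pulses restore $S\approx n/L$.

### 2.2 Coded aperture

In a one-dimensional coded aperture with point detectors, the scene is an intensity and hence nonnegative. The proof of Theorem 1.2 uses only that $x^\sharp$ is feasible and that $\|x^\sharp\|_{TV}\le\|x\|_{TV}$. It therefore also covers ordinary $\ell_1$-minimization on any grid that carries the scene. The number of detectors does not depend on how fine that grid is.

## III. THEORY

We first construct a filter which shows that a sparse scene has a representation of small $\ell_1$ norm on each frequency window away from the band edge. Concentration then shows that the error halves whenever the band is slightly narrowed. After $O(\log n)$ such steps, the discarded frequencies are solved for directly.

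We write $\lesssim$ for an inequality up to a numerical constant. Norms $\|G\|_p$ on $\mathbb T$ use the normalized measure, and $\|v\|_L$ is the Euclidean norm of a sequence on $L\subset\mathbb Z$. For a trigonometric polynomial $G$ put $(G\star v)_k=\sum_l\hat G(l)v_{k-l}$, so that $\widehat{Gx}=G\star\hat x$.

### 3.1 An annihilating filter for the band edge

**Lemma 3.1**: *There is a constant $C_0\ge1$ with the following property. For every set $P\subset\mathbb T$ of at most $S$ points and all integers $1\le b\le N$, there is a trigonometric polynomial $G$ with frequencies in $(-b,N)$ such that*

$$G|_P=0,\qquad\|G\|_\infty\le1,\qquad\|1-G\|_2^2\le\frac{C_0S}{\sqrt{bN}}.$$

The idea is to start from a minimum-phase filter and cancel its phase with a short filter.

**Proof**

We may assume $|P|=S$. Put $\alpha=S/N$. If $\alpha\ge1/2$, take $G=0$. Otherwise let $v(t)=N^{-1/2}(e^{ikt})_{0\le k<N}$, and let $\chi(t)$ be the squared distance from $v(t)$ to the span of $\{v(p):p\in P\}$.

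The function $\chi$ is a trigonometric polynomial of degree less than $N$. It takes values in $[0,1]$ and vanishes on $P$. Its mean is $1-\alpha$, because the mean of $v(t)v(t)^*$ is $N^{-1}$ times the identity.

By the Fejér–Riesz theorem, $\chi=|H|^2$ with $H(t)=Q(e^{it})$, where $Q$ has degree less than $N$, has no zeros in the open unit disc, and satisfies $Q(0)>0$. Hence $H=\exp(-\varphi-i\tilde\varphi)$ almost everywhere, where $\varphi=-\log|H|\ge0$ and the tilde denotes the conjugate function. We claim that

$$\|H-H(\cdot+s)\|_2^2\lesssim\alpha\big(1+\sqrt{N|s|}\big),\qquad|s|\le\pi. \tag{3.1}$$

*Splitting the filter.* The set $\{|H|<1/2\}$ has normalized measure at most $4\alpha/3<1$. It is a finite union of disjoint open arcs $U$, and $|H|=1/2$ at their endpoints. Write

$$\varphi=\varphi_0+\sum_U\varphi_U,\qquad\varphi_0=\min(\varphi,\log2),\qquad\varphi_U=(\varphi-\log2)1_U.$$

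This gives a factorization $H=H_0\prod_UH_U$ into functions of modulus at most one.

Since $\varphi_0^2\le\varphi_0\le1-\chi$, we have $\|\tilde\varphi_0\|_2^2\le\|\varphi_0\|_2^2\le\alpha$. The inequality $|1-e^{-w}|\le|w|$ for $\operatorname{Re}w\ge0$ yields $\|1-H_0\|_2^2\le2\alpha$.

*The mass on one arc.* Let $|U|$ be the arc length. We show that

$$\kappa_U:=\int\varphi_U(t)\,dt\lesssim N|U|^2. \tag{3.2}$$

If $N|U|\le1/4$, Bernstein's inequality gives $|H|\ge1/2-N|U|$ on $U$. Then $\varphi_U\le4N|U|$, which proves (3.2).

Otherwise let $\rho=e^{-|U|}$, and let $\zeta$ be the point of the unit circle corresponding to an endpoint of $U$. For $|w|\le1$,

$$|1-\rho w|^2-\rho|1-w|^2=(1-\rho)(1-\rho|w|^2)\ge0.$$

Applying this to each linear factor of $Q$ gives $|Q(\rho\zeta)|\ge\rho^{N/2}/2$. Now $-\log|Q(\rho\zeta)|$ is the Poisson integral of $\varphi\ge0$, and the Poisson kernel is at least $c/|U|$ on $U$. Therefore

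$$\kappa_U/|U|\lesssim\log2+N|U|/2\lesssim N|U|,$$

which again proves (3.2).

*Translation.* Let $d(t)$ be the distance from $t$ to $U$. Outside the closure of $U$ we have $H_U=e^{-i\tilde\varphi_U}$, with

$$\tilde\varphi_U(t)=\frac1{2\pi}\int\varphi_U(\tau)\cot\frac{t-\tau}2\,d\tau.$$

If $t$ and $t+s$ both lie there, the formula for a difference of cotangents gives

$$|H_U(t)-H_U(t+s)|\lesssim\frac{\kappa_U|s|}{d(t)d(t+s)}\le\frac{\kappa_U|s|}{d(t)^2}+\frac{\kappa_U|s|}{d(t+s)^2}.$$

The left side is always at most 2. Integrating and using (3.2),

$$\|H_U-H_U(\cdot+s)\|_1\lesssim|U|+\sqrt{\kappa_U|s|}\lesssim|U|\big(1+\sqrt{N|s|}\big).$$

For $H_1=\prod_UH_U$, telescoping gives

$$\|H_1-H_1(\cdot+s)\|_2^2\le2\sum_U\|H_U-H_U(\cdot+s)\|_1.$$

Since $\sum|U|\lesssim\alpha$, this and the bound on $H_0$ prove (3.1).

*Cancelling the phase.* Let $F_b$ be the Fejér kernel with mean one and frequencies in $(-b,b)$. Set

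$$G(t)=H(t)\int\overline{H(t-s)}\,F_b(s)\frac{ds}{2\pi}.$$

Then $G$ has frequencies in $(-b,N)$, vanishes on $P$, and satisfies $|G|\le1$. Moreover,

$$\|1-G\|_2^2\le2-2\operatorname{Re}\hat G(0)=2\alpha+\int\|H-H(\cdot-s)\|_2^2\,F_b(s)\frac{ds}{2\pi}.$$

The bound $F_b(s)\le\min(b,\pi^2/(bs^2))$ gives $\int_{-\pi}^{\pi}\sqrt{|s|}\,F_b(s)\,ds\lesssim b^{-1/2}$. By (3.1), the right side above is $\lesssim\alpha(1+\sqrt{N/b})\le2S/\sqrt{bN}$. ∎

### 3.2 A restricted lower bound for equal-interval sampling

Equal-interval sampling adds the frequencies in each residue class modulo $m$. For $z\in\mathbb C^K$ define

$$(Az)_a=\sum_{k\in K,\ k\equiv a}g_kz_k,\qquad a\in\mathbb Z/m\mathbb Z.$$

Sequences defined on part of $K$ are extended by zero. A unitary Fourier transform of $\sqrt n\,y$ gives a vector $Y$ with

$$\|A\hat x-Y\|\le\varepsilon:=\sqrt n\,\eta,\qquad\|Y\|=\sqrt n\,\|y\|.$$

Likewise $\|A\hat\nu\|=\sqrt n\,\|\Phi\nu\|$ for every measure $\nu$.

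Fix a large numerical constant $C_1$. The constant $C$ of the theorems is chosen after it and much larger. Put

$$r=\Big\lceil\frac{C_1S^2\log^8n}{n}\Big\rceil,\qquad J=\lceil3\log_2n\rceil,\qquad R=Jr. \tag{3.3}$$

Either of (1.3) and (1.4) implies that $n$ is large and $R\le m/8$. Condition (1.3) also gives $RS/m\lesssim C_1/C$ and, since $m\le n$, $R=O(n^{1/3}\log^3n)$.

Let $W_j=W-jr$ and $K_j=\{k:|k|\le W_j\}$ for $0\le j\le J$. Note that $W_j\ge n/4$. For $j<J$, the *windows of level $j$* are the nonempty sets

$$I=\{k\ge0:\ell\le W_j-k<2\ell\}\quad\text{or}\quad I=\{k<0:\ell\le W_j+k<2\ell\},$$

where $\ell=\ell_I\in\{r,2r,4r,\dots\}$. They partition $K_{j+1}$ and satisfy $|I|\le\ell_I\le n/2$.

Let $\Sigma_I=[-\ell_I/8,\,n/16]\cap\mathbb Z$ for windows of the first kind, and let $\Sigma_I$ be the negative of this set for those of the second kind. Then

$$0\in\Sigma_I,\qquad I-\Sigma_I-\Sigma_I\subset K_j,\qquad\Sigma_I\pm\Sigma_I\subset K_j. \tag{3.4}$$

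Put $\lambda_I=12C_0S/\sqrt{\ell_In}$, so that $\lambda_I\ge S/n$. Let $\mathcal F_I$ be the convex set of trigonometric polynomials $G$ with frequencies in $\Sigma_I$ such that

$$\|G\|_\infty\le1,\qquad\|1-G\|_2^2\le\lambda_I.$$

For any $S$ points, some member of $\mathcal F_I$ vanishes at all of them. This is Lemma 3.1 with $b=\lceil\ell_I/8\rceil$ and $N=\lceil n/16\rceil$, followed by complex conjugation for windows of the second kind.

Let $\Gamma$ be the grid of the $3n$ multiples of $2\pi/3n$. Define

$$[v]_I=\min\Big\{\sum_{t\in\Gamma}|c_t|:\ v_k=\sum_{t\in\Gamma}c_te^{-ikt}\text{ for }k\in I\Big\},\qquad\mathcal N_j(v)=\max_I\frac{[v]_I}{\sqrt{\lambda_I}},$$

where the maximum runs over the windows of level $j$.

**Lemma 3.2**: *(a) If $F$ has frequencies in $\Sigma\subset K$ and $I-\Sigma\subset L\subset[-2W,2W]$, then $[F\star v]_I\le\|F\|_2\|v\|_L$.*

*(b) Every measure $\nu$ satisfies $[\hat\nu]_I\le2\|\nu\|_{TV}$.*

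**Proof**

(a) Let $V(t)=\sum_{k\in L}v_ke^{ikt}$. For $k\in I$, the $k$th coefficient of $FV$ is $(F\star v)_k$. Since $4W<3n$, the choice $c_t=F(t)V(t)/3n$ represents these coefficients exactly. Now apply the Cauchy–Schwarz inequality and Parseval's identity on $\Gamma$.

(b) By convexity it suffices to treat a unit mass at a point $\tau$. Apply (a) with $v_k=e^{-ik\tau}$, $F(t)=n^{-1}\sum_{k\in K}e^{ik(t-\tau)}$ and $L=[-2W,2W]$. Here $F\star v=v$ and $\|F\|_2\|v\|_L\le\sqrt2$. ∎

Since $m$ divides $n$, we have $-W\equiv W+1\pmod m$. The $2R$ frequencies of $K\setminus K_J$ therefore occupy $2R$ distinct consecutive classes. Call a class *exceptional at level $j$* if it meets $K\setminus K_{j+1}$. Let $\Pi_j$ delete the exceptional coordinates. Then $\Pi_j$ is a contraction, and $\Pi_jAz$ depends only on the restriction of $z$ to $K_{j+1}$.

**Lemma 3.3**: *Assume (1.3). For either ensemble, with probability at least $1-1/n$, all $j<J$ and all $z\in\mathbb C^K$ satisfy*

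$$\|z\|_{K_{j+1}}\le\max\Big\{\frac{\mathcal N_j(z)}{12},\ 2\|\Pi_jAz\|\Big\}. \tag{3.5}$$

We use the following result [4, Theorem 3.1]. Let $\mathcal M$ be a set of complex matrices with Frobenius norms at most 1 and operator norms at most $d$. Let $\gamma$ be its $\gamma_2$ functional in the operator norm. Then, for $t>0$,

$$\Pr\Big(\sup_{M\in\mathcal M}\big|\|M\boldsymbol h\|^2-E\|M\boldsymbol h\|^2\big|\ge c_1(\gamma^2+\gamma+d)+t\Big)\le2\exp\Big(-\frac{c_2}{d^2}\min\Big\{\frac{t^2}{(1+\gamma)^2},t\Big\}\Big). \tag{3.6}$$

Here $c_1,c_2$ are numerical constants. Dudley's bound gives $\gamma\lesssim\int_0^d\sqrt{\log\mathrm{Cov}(\rho)}\,d\rho$, where $\mathrm{Cov}(\rho)$ is the covering number of $\mathcal M$ at radius $\rho$.

**Proof**

Fix $j$ and let

$$\mathcal V=\{v\in\mathbb C^{K_{j+1}}:\|v\|=1,\ \mathcal N_j(v)\le12\}.$$

By homogeneity it suffices to show that $\|\Pi_jAv\|^2\ge1/4$ on $\mathcal V$. Every $v\in\mathcal V$ satisfies $|v_k|^2\le144\lambda_I$ for $k\in I$.

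*The mean.* The $g_k$ are orthonormal random variables. Hence $E\|\Pi_jAv\|^2$ equals one minus the energy of $v$ in the exceptional classes.

Put $R'=(j+1)r$. The exceptional classes are those of $W-l$ with $-R'\le l<R'$. By this description and symmetry, a frequency $k\in K_{j+1}$ in an exceptional class has $W-|k|\ge m-R$. So $W_j-|k|\ge m/2$, and its window has $\ell_I>m/4$. Such a window has at most $1+\ell_I/m\le5\ell_I/m$ elements in each class. The exceptional energy is thus at most

$$\sum_I2R\cdot\frac{5\ell_I}m\cdot144\lambda_I\lesssim\frac{RS}m\sum_I\sqrt{\frac{\ell_I}n}\lesssim\frac{RS}m. \tag{3.7}$$

For large $C$, the mean is therefore at least $3/4$.

*The radius.* Write $\Pi_jAv=M_v\boldsymbol h$, where $M_v$ is linear in $v$. The map $\boldsymbol h\mapsto g$ is unitary, and different classes are disjoint. So the Frobenius norm of $M_v$ is at most $\|v\|$, and

$$\|M_v\|_{op}^2\le\max_a\sum_{k\equiv a}|v_k|^2\le\sum_I\Big(1+\frac{\ell_I}m\Big)\max_{k\in I}|v_k|^2. \tag{3.8}$$

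Put $d_I=12\sqrt{(1+\ell_I/m)\lambda_I}$ and $d=\sum_Id_I$. Then $\|M_v\|_{op}\le d$ on $\mathcal V$. Summing two geometric series,

$$d\lesssim\Big(\frac{S^2}{rn}\Big)^{1/4}+\Big(\frac Sm\Big)^{1/2}\le\frac{C_1^{-1/4}+C^{-1/2}}{\log^2n}.$$

*The entropy.* We use Maurey's sampling argument, as in [20]. The set $\{v\in\mathbb C^I:[v]_I\le1\}$ lies in $\sqrt2$ times the convex hull of the $12n$ vectors $\pm(e^{-ikt})_k$ and $\pm i(e^{-ikt})_k$, $t\in\Gamma$. By Hoeffding's inequality, each point of this hull is within $O(\sqrt{\log n/p})$, in the maximum norm, of an average of $p$ of these vectors. The set can therefore be covered by $\exp(O(\rho^{-2}\log^2n))$ balls of any radius $\rho>0$.

Apply this on each window with radius $\rho\sqrt{d/d_I}$, scale by $12\sqrt{\lambda_I}$, and take the product of the covers. By (3.8), the set $\mathcal M=\{M_v:v\in\mathcal V\}$ satisfies

$$\log\mathrm{Cov}(\rho d)\lesssim\sum_I\frac{d_I}{d}\,\frac{\log^2n}{\rho^2}=\frac{\log^2n}{\rho^2}.$$

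For $\rho<1/n$ we use the volume bound $2n\log(3/\rho)$ instead. Dudley's integral then gives $\gamma\lesssim d\log^2n$.

Take $C_1$ and $C$ so large that $c_1(\gamma^2+\gamma+d)\le1/4$, and put $t=1/4$ in (3.6). The deviation from the mean is then at most $1/2$, except with probability $2\exp(-\log^4n)$. A union bound over $j$ completes the proof. ∎

### 3.3 Proof of the recovery theorems for Gaussian ensembles

Besides (3.5) we need only

$$\|g\|\le n,\qquad|g_k|\ge1/n\quad\text{for }k\in K\setminus K_J. \tag{3.9}$$

The first inequality fails with probability at most $1/n$, by Markov's inequality. For $k\ne0$ the variable $g_k$ is a standard complex Gaussian, so $\Pr(|g_k|<1/n)\le n^{-2}$. Hence (3.5) and (3.9) hold together with probability at least $1-3/n$. The rest of this subsection is deterministic.

Let $\Pi^\circ$ select the classes that meet $K\setminus K_J$. Each such class contains exactly one frequency of $K\setminus K_J$. Solving for that coordinate and using (3.9) gives

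$$\|z\|_K\le n\|\Pi^\circ Az\|+2n^2\|z\|_{K_J}. \tag{3.10}$$

**Lemma 3.4**: *Let $z\in\mathbb C^K$ and $\tau\ge0$. If $\mathcal N_j(z)\le6(\|z\|_{K_j}+\tau)$ for all $j<J$, then*

$$\|z\|_{K_J}\le4\|Az\|+2\tau.$$

**Proof**

Put $a_j=\|z\|_{K_j}$. By (3.5),

$$a_{j+1}-\tau\le\max\{(a_j-\tau)/2,\ 2\|Az\|\}.$$

Iterating, and using $2^{-J}\le n^{-3}$ and (3.10), we get

$$a_J-\tau\le\max\{n^{-3}a_0,\ 2\|Az\|\}\le2\|Az\|+a_J/2.$$

Rearranging proves the claim. ∎

**Proof of Theorem 1.1**

Let $z=\hat x$. For each window $I$ fix $G_I^\circ\in\mathcal F_I$ vanishing on the support of $x$. These filters are used only in the analysis.

Since $z=(1-G_I^\circ)\star z$, Lemma 3.2(a) gives $\mathcal N_j(z)\le\|z\|_{K_j}$. By Lemma 3.4,

$$\|z\|_{K_J}\le4(\|Y\|+\varepsilon). \tag{3.11}$$

*The halving step.* Suppose we know $u\in\mathbb C^{K_j}$ and a number $E\ge\|u-z\|_{K_j}$. The algorithm does the following.

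1. For every window $I$ of level $j$, find $G_I\in\mathcal F_I$ with $\|G_I\star u\|_{I-\Sigma_I}\le E$. Define $p=(1-G_I)\star u$ on $I$.
2. Find $u'\in\mathbb C^{K_{j+1}}$ with $\mathcal N_j(u'-p)\le3E$ and $\|\Pi_j(Au'-Y)\|\le\varepsilon$.

By (3.4), only known entries of $u$ are used. The constraint $\|G\|_\infty\le1$ has a semidefinite representation of polynomial size (see [5, Section 4]). All other constraints are second-order cone constraints.

The first problem is feasible, because $G_I^\circ\star u=G_I^\circ\star(u-z)$ and $\|G_I^\circ\|_\infty\le1$. For any solution $G_I$, put $f=G_I\star z$. Then

$$\|f\|_{I-\Sigma_I}\le\|G_I\star u\|_{I-\Sigma_I}+E\le2E.$$

Convolutions commute, so $G_I^\circ\star f=0$. On $I$ we therefore have

$$z-p=(1-G_I^\circ)\star f+(1-G_I)\star(z-u).$$

Lemma 3.2(a) now gives $\mathcal N_j(z-p)\le3E$. Thus the restriction of $z$ to $K_{j+1}$ is feasible for the second problem.

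Any solution $u'$ has $\mathcal N_j(u'-z)\le6E$ and $\|\Pi_jA(u'-z)\|\le2\varepsilon$. By (3.5),

$$\|u'-z\|_{K_{j+1}}\le\max\{E/2,\ 4\varepsilon\}.$$

*One iteration.* Suppose we know $u\in\mathbb C^{K_J}$ with error at most $E$, where $E\ge4\varepsilon$. Extend $u$ to $K$ by solving $\Pi^\circ(Au-Y)=0$. By (3.10), the error on $K_0=K$ is at most $n\varepsilon+2n^2E\le3n^2E$.

Apply the halving step for $j=0,\dots,J-1$. The result is an estimate on $K_J$ with error at most

$$\max\{3E/n,\ 4\varepsilon\}\le\max\{E/2,\ 4\varepsilon\}.$$

By (3.11) we may start from $u=0$ and $E=4(\|Y\|+\varepsilon)$. After $T$ iterations the error is at most $4\varepsilon+2^{2-T}\|Y\|$. Division by $\sqrt n$ gives the stated bound. Finally, $|K_J|\ge2S$, and $2S$ consecutive Fourier coefficients determine an $S$-sparse scene. ∎

**Proof of Theorem 1.2**

Put $\sigma=\|x_1\|_{TV}$, $\mu=x^\sharp-x$ and $z=\hat\mu$. Then $\|Az\|\le2\varepsilon$ and $\|x^\sharp\|_{TV}\le\|x_0\|_{TV}+\sigma$.

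Fix a window $I$ of level $j$, and take $G\in\mathcal F_I$ vanishing on the support $P$ of $x_0$. The polynomial $q=1-|G|^2$ takes values in $[0,1]$ and equals one on $P$. Since $x_0\ge0$, we have $\int q\,dx_0=\|x_0\|_{TV}$. Hence

$$\int(1-q)\,d|x^\sharp|\le\|x_0\|_{TV}+\sigma-\operatorname{Re}\int q\,dx^\sharp\le2\sigma-\operatorname{Re}\int q\,d\mu. \tag{3.12}$$

The frequencies of $q$ lie in $K_j$ by (3.4), and $\|q\|_2\le2\|1-G\|_2\le2\sqrt{\lambda_I}$. As $G^2x_0=0$, it follows that

$$\|G^2\mu\|_{TV}\le3\sigma+2\sqrt{\lambda_I}\,\|z\|_{K_j}.$$

Now write $z=\widehat{G^2\mu}+(1-G^2)\star z$, and note that $\|1-G^2\|_2\le2\sqrt{\lambda_I}$. The two parts of Lemma 3.2 give

$$[z]_I\le6\sigma+6\sqrt{\lambda_I}\,\|z\|_{K_j}.$$

So Lemma 3.4 applies with $\tau=\sigma\sqrt{n/S}$. It yields $\|z\|_{K_J}\le8\varepsilon+2\sigma\sqrt{n/S}$, which is the stated bound.

If $\eta=\sigma=0$, then $z$ vanishes on $K_J$. The calculation (3.12) also applies to

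$$q(t)=1-\prod_{p\in P}\sin^2\frac{t-p}2,$$

whose frequencies lie in $K_J$. It shows that $x^\sharp$ is supported on $P$. Then $\mu$ is $S$-sparse and has $S$ consecutive vanishing Fourier coefficients, so $\mu=0$. ∎

### 3.4 Necessity of the cubic term

Up to logarithms, a comb of $m/\Delta$ targets on the sampling lattice confines its data to $\Delta$ residue classes. A cluster of $\sqrt{n\Delta}$ targets can prescribe the top $\Delta$ frequencies and leave the others almost zero. The cluster can therefore hide the comb. The total number of targets is least at $\Delta\approx(m^2/n)^{1/3}$, where it is about $(mn)^{1/3}$.

**Proof of Theorem 1.3**

It suffices to find a real $S$-sparse measure $x$ on the fine grid with $\|x\|_{(n/4)}>0$ and with the required bound on $\|\Phi x\|/\|x\|_{(n/4)}$. We then normalize it and take its positive and negative parts. Note that $m\le n/3$.

If $S>m$, take a nonzero real measure in the kernel of $\Phi$ supported on $m+1$ Nyquist points. It cannot have $m+1$ consecutive vanishing Fourier coefficients, so $\|x\|_{(n/4)}>0$. This proves the last assertion. It also covers the case $m^2<n$, since then $(mn)^{1/3}>m$.

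Now let $m^2\ge n$ and put $\Delta=\lceil(m^2/n)^{1/3}\rceil$. Then $\Delta\le2m^{1/3}$, and $8\Delta\le m$ for large $n$. Assume that

$$\|g\|\le n,\qquad|g_{W-l}|\ge1/n\quad\text{for }0\le l<2\Delta. \tag{3.13}$$

For Gaussian waveforms this has probability at least $1-2/n$, as in Section 3.3. Let $q\ge14\log_2n$ be an integer.

*The comb.* Put $M=\lceil m/\Delta\rceil$, $k_*=W-\Delta$ and

$$p_k=\Big(\frac1M\sum_{l=0}^{M-1}e^{-2\pi il(k-k_*)/m}\Big)^q.$$

These are the Fourier coefficients of a measure $\nu$ supported on at most $qM\le2q(mn)^{1/3}$ multiples of $2\pi/m$. The sequence $p$ has period $m$, is bounded by one, and equals one on the class of $k_*$.

If $k-k_*$ has distance at least $\Delta$ from $m\mathbb Z$, the inner average has modulus at most $m/(2M\Delta)\le1/2$. So $|p_k|\le2^{-q}$ outside the classes of $W-l$, $0\le l<2\Delta$.

*The cluster.* Let $w_s=\sin(\pi s/2n)$ for $0\le s<n$. This sequence is increasing, and $w_{s'}-w_s\ge(s'-s)/n$ for $s<s'\le4\Delta$. Let $T_D$ be the Chebyshev polynomial of degree $D=\lceil2q\sqrt{n\Delta}\rceil$. For $0\le l<2\Delta$ define

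$$P_l(w)=\frac{T_D(1+w_{4\Delta}-w)}{T_D(1+w_{4\Delta}-w_l)}\prod_{0\le s<4\Delta,\ s\ne l}\frac{w-w_s}{w_l-w_s}.$$

For $s<4\Delta$, the value $P_l(w_s)$ is one if $s=l$ and zero otherwise.

For $s\ge4\Delta$, the Chebyshev numerator has modulus at most one, and the product has modulus at most $n^{4\Delta}\le2^{q\Delta}$. The denominator is at least

$$T_D(1+2\Delta/n)\ge\tfrac12\big(1+2\sqrt{\Delta/n}\big)^D\ge\tfrac12\,2^{4q\Delta},$$

where we used $1+t\ge2^t$ on $[0,1]$. Hence $|P_l(w_s)|\le2^{-q}$ for $4\Delta\le s<n$.

Expanding the sines shows that $P_l(w_{W-k})=\hat\nu_l(k)$ on $K$, for a measure $\nu_l$ supported on the points $\pi s/2n$ with $|s|\le D+4\Delta$. This support is the same for all $l$ and has $O(q(mn)^{1/3})$ points.

*Cancellation.* Put

$$c_l=\frac{(Ap)_{W-l}}{g_{W-l}},\qquad x'=\nu-\sum_{l<2\Delta}c_l\nu_l,\qquad z=p-\sum_{l<2\Delta}c_l1_{\{W-l\}}.$$

By (3.13), $|(Ap)_a|\le n^2|p_a|$ and $|c_l|\le n^3$. The vector $Az$ vanishes on the $2\Delta$ chosen classes and is bounded by $n^22^{-q}$ on the others. Also $|\hat x'(k)-z_k|\le n^42^{-q}$ on $K$. Since $\|A\|_{op}\le n$,

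$$\|A\hat x'\|\le n^62^{-q}.$$

Choose $k_0\equiv k_*$ with $|k_0|\le m/2\le n/6$. Then $z_{k_0}=1$, so $|\hat x'(k_0)|\ge1/2$. Either the real or the imaginary part $x$ of $x'$ has $|\hat x(k_0)|\ge1/4$. As $h$ is real, $\|\Phi x\|\le\|\Phi x'\|$. Therefore

$$\frac{\|\Phi x\|}{\|x\|_{(n/4)}}\le4n^62^{-q}\le2^{-q/2}.$$

The support of $x$ consists of at most $C_2q(mn)^{1/3}$ multiples of $\pi/2n$, for a numerical constant $C_2$. Take $q=\lfloor S/(C_2(mn)^{1/3})\rfloor$, which is at least $14\log_2n$ when $C$ is large. ∎

### 3.5 The Bernoulli ensemble

Lemma 3.3 covers both ensembles, so only (3.9) and (3.13) need attention. Here $\|g\|=\sqrt n$.

For $k\in K\setminus\{0\}$ we have $\sum_l\cos^2(2\pi lk/n)=n/2$. At least $n/3$ of these cosines thus have modulus at least $1/2$. By the Littlewood–Offord inequality of Erdős [21], a randomly signed sum with $p$ coefficients of modulus at least $1/2$ falls in a given open interval of length one with probability $O(p^{-1/2})$. Hence

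$$\Pr(|g_k|<1/n)\le\Pr\Big(\Big|\sum_lh_l\cos\frac{2\pi lk}n\Big|<\frac12\Big)\lesssim n^{-1/2}.$$

Conditions (3.9) and (3.13) involve only $O(n^{1/3}\log^3n)$ frequencies. A union bound gives the failure probability $O(n^{-1/6}\log^3n)$. This completes the proofs of Theorems 1.1–1.3 for Bernoulli waveforms.

### 3.6 Two waveforms

The cubic term was needed in (3.7), which pays for deleting the exceptional classes. With two equations per class, the unknown at the edge can be eliminated instead.

**Proof of Theorem 1.4**

Let $g',g''$ be the two spectra, and let $Az=(A'z,A''z)$. We redefine $\Pi_j$ on pairs $(Y',Y'')$. On a class $a$ that is not exceptional, it returns $Y'_a$. On an exceptional class, containing the single frequency $f\in K\setminus K_{j+1}$, it returns

$$\frac{g''_fY'_a-g'_fY''_a}{(|g'_f|^2+|g''_f|^2)^{1/2}}.$$

This map is a contraction, and the coefficient of $z_f$ cancels. Thus

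$$(\Pi_jAz)_a=\sum_{k\in K_{j+1},\ k\equiv a}\tilde g_kz_k,$$

where $\tilde g_k$ is either $g'_k$ or the same combination of $g'_k$ and $g''_k$.

Condition on both spectra outside $K_{j+1}$. These values are independent of the spectra on $K_{j+1}$. Hence the $\tilde g_k$ with $k>0$ are independent standard complex Gaussians. Also $\tilde g_{-k}=\overline{\tilde g_k}$, since negating a class negates its frequency $f$. Finally, the class of zero is not exceptional, because $W\equiv(m-1)/2$ and $R\le m/8$. So $\tilde g_0=g'_0$.

It follows that $\tilde g$ has the law of a single Gaussian spectrum restricted to $K_{j+1}$. The proof of Lemma 3.3 applies with no rows deleted. The mean is now exactly one, so (3.7) is not needed. The radius and entropy estimates use only (3.3) and $m\ge CS\log^4n$.

Thus (3.5) holds under (1.4). Apply (3.9) and $\Pi^\circ$ to the first waveform. The arguments of Section 3.3 are then unchanged. ∎

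## IV. CONCLUSION

For one-dimensional periodic scenes, odd $n$ and a proper divisor $m$ of $n$, stable super-resolution of all $S$-sparse scenes by white random convolution takes $S+S^3/n$ equal-interval samples, up to logarithms. No separation is needed, and convex programming attains the bound. Two Gaussian waveforms bring the count down to $S\,\mathrm{polylog}(n)$.

We have not determined the exact powers of the logarithm. The lower bound concerns stability over all scenes with no bound on the amplitudes, and the scenes it constructs may have very large masses. It does not rule out noiseless identification, or recovery of typical scenes, from fewer samples. In two dimensions, the setting of SAR, the band edge is a curve, and the threshold there is left open.
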